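\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hi}{\mathcal{H}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The exact range of inertia in the hybrid proximal-extragradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Bo\c{t} and Csetnek proved that their inertial hybrid proximal-extragradient algorithm converges weakly if the inertial parameters are nondecreasing and their upper bound $\alpha$ is linked to the error tolerance $\sigma$ by $\alpha(5+4\sigma^2)+\sigma^2<1$. We replace this condition by a necessary and sufficient one and allow the inertial parameters to vary arbitrarily in $[0,\alpha]$. We then measure the error from a second extrapolated point. For every $\sigma\in(0,1)$ and every under-relaxation parameter, this admits strictly more inertia than the later algorithm of Alves and Marcavillaca. Without relaxation the condition becomes $\alpha(3+\sigma^2)+\sigma^2<1$, and no reference point on the line through the last two iterates does better.

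\section{Introduction}

Many problems in convex optimization and variational analysis amount to finding a zero of a maximally monotone operator $T$ on a real Hilbert space $\Hi$. The proximal point algorithm \cite{rock} does this by iterating
$$x^{k+1}=(\id+c_kT)^{-1}(x^k).$$
Resolvents can seldom be evaluated exactly. The \emph{hybrid proximal-extragradient algorithm} of Solodov and Svaiter \cite{ss} therefore accepts any $y^k$ and any $v^k$ in the enlargement $T^{[\varepsilon_k]}(y^k)$ such that
$$\|c_kv^k+y^k-x^k\|^2+2c_k\varepsilon_k\leq\sigma^2\|y^k-x^k\|^2,$$
where $\sigma\in[0,1)$, and sets $x^{k+1}=x^k-c_kv^k$.

In the \emph{inertial proximal point algorithm} of Alvarez and Attouch \cite{aa}, the resolvent is applied to $w^k=x^k+\alpha_k(x^k-x^{k-1})$, where $0\leq\alpha_k\leq\alpha_{k+1}\leq\alpha<1/3$. Bo\c{t} and Csetnek \cite{bc} combined the two methods, using an error criterion which is relative to $\|y^k-x^k\|$ and remembers the preceding error. Their main result \cite[Theorem 6]{bc} gives weak convergence and square summability of the residuals if $(\alpha_k)$ is nondecreasing, $\alpha_1=0$ or $x^1=x^0$, and
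\begin{equation}\label{bc}
\alpha(5+4\sigma^2)+\sigma^2<1.
\end{equation}

Alves and Marcavillaca \cite{am} later measured the error relative to $\|y^k-w^k\|$ and added a relaxation parameter $\tau\in(0,1]$. For nondecreasing $(\alpha_k)$ they proved convergence \cite[Theorem 2.5]{am} under a condition which can be written as
\begin{equation}\label{am}
\tau\psi(\alpha)<\frac{2}{1+\sigma},\qquad\mbox{where }\ \psi(\alpha):=1+\frac{\alpha(1+\alpha)}{(1-\alpha)^2}.
\end{equation}
This is the largest range we know of for an inertial hybrid proximal-extragradient method with general $T$. The same bound appears for the relaxed inertial forward-backward-forward algorithm in \cite{bsv}. For related methods, inertial parameters which are not nondecreasing are treated in \cite{ac}, under conditions coupling the terms of the sequence, and in \cite{mrv}, when they decrease to a limit with summable excess.

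Our first result, Theorem \ref{th1}, determines the exact range of the algorithm in \cite{bc}. For $\sigma\in[0,1)$, it converges for all operators with a zero and all sequences $(\alpha_k)\subseteq[0,\alpha]$ if and only if
\begin{equation}\label{exact}
\alpha\leq\begin{cases}\dfrac{1-\sigma}{3+\sigma},&\mbox{if }\sigma\leq 2/3,\\[2ex]
\dfrac{3(1-\sigma^2)}{13+12\sigma^2},&\mbox{if }\sigma\geq 2/3.\end{cases}
\end{equation}
The summability statements of \cite{bc} hold precisely when this inequality is strict. In the case of equality the fourth powers of the residuals are summable, and the exponent $4$ is optimal.

We then let the point from which the error is measured differ from both $x^k$ and $w^k$. Theorem \ref{th2} characterizes convergence for this family of methods. It shows that the bound in \eqref{am} cannot be raised for the algorithm in \cite{am}. With a suitable point beyond $w^k$, however, it can be raised for all $\sigma\in(0,1)$ and $\tau\in(0,1]$ (Theorem \ref{th3}). For $\tau=1$ the thresholds for $\alpha$ compare as follows.
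\begin{center}
\begin{tabular}{lccc}
\hline
&$\sigma=0.25$&$\sigma=0.5$&$\sigma=0.9$\\\hline
condition \eqref{bc} from \cite{bc}&0.179&0.125&0.023\\
Theorem \ref{th1}, same algorithm&0.231&0.143&0.025\\
condition \eqref{am} from \cite{am}&0.260&0.186&0.046\\
Theorem \ref{th3}&0.306&0.231&0.050\\\hline
\end{tabular}
\end{center}

The convergence proofs use a piecewise quadratic energy, which develops the use of positive parts in \cite{aa}. Testing quadratic energy estimates against planar rotations is familiar from the stability theory of multistep methods \cite{dahl}, and related quadratic certificates are used in \cite{lrp}. The idea of employing two different extrapolated points occurs, for the forward-backward algorithm, in \cite{lfp}.

\section{Preliminaries}

Our terminology is that of \cite{book}. We write $\zer T=\{x\in\Hi:0\in Tx\}$, $J_T=(\id+T)^{-1}$ and $[t]_+=\max\{t,0\}$. The Euclidean plane is identified with $\C$, so that $\langle x,y\rangle=\re(x\bar y)$. For $\varepsilon\geq0$, the $\varepsilon$-enlargement \cite{bis} of a monotone operator $T$ is
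$$T^{[\varepsilon]}(y)=\{v\in\Hi:\langle y-x,v-u\rangle\geq-\varepsilon\mbox{ whenever }u\in Tx\}.$$
We need three known facts (see \cite[Proposition 2]{bc}, \cite{book} and \cite{sion}, respectively).

\begin{proposition}\label{known}
(i) If $T$ is maximally monotone, $v^k\in T^{[\varepsilon_k]}(y^k)$, $y^k\rightharpoonup y$, $v^k\to0$ and $\varepsilon_k\to0$, then $y\in\zer T$.

(ii) (Opial) Let $Z\subseteq\Hi$ be nonempty. If $(\|x^k-z\|)$ converges for each $z\in Z$ and $Z$ contains all weak sequential cluster points of $(x^k)$, then $(x^k)$ has a weak limit in $Z$.

(iii) (Minimax) Let $X,Y$ be real intervals with $X$ compact. If $f:X\times Y\to\R$ is continuous, convex in the first variable and concave in the second, then $\min_X\sup_Yf=\sup_Y\min_Xf$.
\end{proposition}

The next lemma is a discrete relative of the Gagliardo--Nirenberg inequality. It will handle the case of equality in \eqref{exact}.

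\begin{lemma}\label{quartic}
Let $(x^k)_{k\geq0}$ be bounded in $\Hi$, $d^k=x^k-x^{k-1}$ and $e^k=d^{k+1}-\gamma_kd^k$, where $\gamma_k\in[0,1]$. If $\sum_k\|e^k\|^2<+\infty$, then $\sum_k\|d^k\|^4<+\infty$.
\end{lemma}

\begin{proof}
Let $M=\sup_k\|x^k\|$ and $f_k(d)=\|d\|^2(M\|d\|-\langle x^k,d\rangle)$. The function $f_k$ is nonnegative and positively homogeneous of degree three, and $\|\nabla f_k(d)\|\leq6M\|d\|^2$. By the mean value theorem and Young's inequality,
\begin{align*}
f_{k+1}(d^{k+1})+\|d^{k+1}\|^4=f_k(d^{k+1})&\leq f_k(\gamma_kd^k)+6M(\|d^{k+1}\|+\|e^k\|)^2\|e^k\|\\
&\leq f_k(d^k)+\tfrac12\|d^{k+1}\|^4+72M^2\|e^k\|^2+12M\|e^k\|^3.
\end{align*}
Summing over $k$ gives the conclusion.
\end{proof}

\section{An inertial hybrid algorithm with a movable reference point}

Let $T:\Hi\rightrightarrows\Hi$ be maximally monotone with $\zer T\neq\emptyset$. In the following scheme, $\tau$ is a relaxation parameter, $\theta$ is the weight of the memory term, and $\eta$ locates the point from which the error is measured.

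\begin{algorithm}\label{alg}
Fix $x^0,x^1\in\Hi$, $s_0,\eta\in\R$, $\alpha\in(0,1)$, $\sigma\in[0,1)$, $\tau\in(0,1]$, $\theta\geq0$ and $\underline c>0$. For $k\geq1$ take any $c_k\geq\underline c$ and $\alpha_k\in[0,\alpha]$, put
$$w^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad p^k=x^k+\eta\alpha_k(x^k-x^{k-1}),$$
and perform the following steps:
\begin{itemize}
\item[(i)] find $y^k\in\Hi$, $\varepsilon_k\geq0$ and $v^k\in T^{[\varepsilon_k]}(y^k)$ such that the number $s_k:=\|c_kv^k+y^k-w^k\|^2-\sigma^2\|y^k-p^k\|^2$ satisfies
\begin{equation}\label{crit}
2c_k\varepsilon_k+s_k+\theta\alpha_ks_{k-1}\leq0;
\end{equation}
\item[(ii)] set $x^{k+1}=w^k-\tau c_kv^k$.
\end{itemize}
\end{algorithm}

Since $\alpha$ is only an upper bound, assuming $\alpha>0$ costs nothing. A \emph{run} is an infinite sequence generated by Algorithm \ref{alg} for some $\Hi$ and $T$ as above. We call a run \emph{convergent} if $(x^k)$ converges weakly to a point of $\zer T$, and \emph{$q$-summable} if
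$$\sum_{k\geq1}\big(\|x^{k+1}-x^k\|^q+\|x^k-y^k\|^q+\|v^k\|^q+\varepsilon_k^{q/2}\big)<+\infty.$$

\subsection{Relation to earlier algorithms}\label{rel}

(i) For $(\tau,\eta,\theta)=(1,0,4)$ we obtain the \emph{algorithm of Bo\c{t} and Csetnek} \cite[Algorithm 5]{bc}, with the index shifted by one. Its initial data serve only to fix two starting points and the number $s_0$. Conversely, in the notation of \cite{bc}, one can take $x^0=x^1$ and still produce any value of $s_0$ (any $s_0\geq0$ if $\sigma=0$) through the free vectors $y^1,v^1$. Hence, for $\theta=4$, the counterexamples in Theorem \ref{th1} satisfy all hypotheses of \cite[Theorem 6]{bc} except \eqref{bc}. The conclusion of that theorem is that the run is convergent and $2$-summable.

(ii) For $(\eta,\theta)=(1,0)$ we obtain the \emph{algorithm of Alves and Marcavillaca} \cite[Algorithm 1]{am}.

(iii) Let $T=A+B$, where $A:\Hi\to\Hi$ is monotone and $L$-Lipschitz continuous and $B$ is maximally monotone. Consider the following version of Tseng's \emph{forward-backward-forward algorithm} \cite{tseng}:
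\begin{equation}\label{fbf}
y^k=J_{c_kB}(w^k-c_kAp^k),\qquad x^{k+1}=(1-\tau)w^k+\tau\big(y^k+c_k(Ap^k-Ay^k)\big).
\end{equation}
The vector $v^k=(w^k-y^k)/c_k-Ap^k+Ay^k$ belongs to $Ty^k$, step (ii) holds, and $c_kv^k+y^k-w^k=c_k(Ay^k-Ap^k)$. If $c_kL\leq\sigma$, then $s_k\leq0$, so \eqref{fbf} is an instance of Algorithm \ref{alg} with $\varepsilon_k=0$ and $\theta=0$. The case $\eta=0$, $\tau=1$ is considered in \cite{bc}, and the case $\eta=1$ in \cite{am,bsv}.

\subsection{Convergence analysis}

We put $\kappa=1-\sigma^2$ and, for $k\geq1$,
\begin{gather*}
d^k=x^k-x^{k-1},\qquad a^k=\alpha_kd^k,\qquad h^k=-c_kv^k=(d^{k+1}-a^k)/\tau,\\
r^k=y^k-w^k-h^k,\qquad b^k=h^k+(1-\eta)a^k.
\end{gather*}
Then $y^k-p^k=r^k+b^k$, and therefore
\begin{equation}\label{sk}
s_k=\|r^k\|^2-\sigma^2\|r^k+b^k\|^2=\kappa\Big\|r^k-\frac{\sigma^2}{\kappa}b^k\Big\|^2-\frac{\sigma^2}{\kappa}\|b^k\|^2.
\end{equation}
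The letter $C$ denotes positive constants which do not depend on $k$. All our convergence statements will follow from the next result.

\begin{proposition}\label{energy}
Given a run and numbers $m\geq0$, $\rho\geq\tau$, define
\begin{align*}
P_k&=m\alpha\alpha_k\|d^k\|^2-\|a^k\|^2+\tau(2-\tau)\|h^k\|^2+2\tau\langle h^k,r^k\rangle+\rho s_k,\\
R_k&=P_k-\alpha(1+m\alpha)\|d^{k+1}\|^2+\rho\theta\alpha s_k.
\end{align*}
Suppose that $\xi_k:=\min\{P_k,R_k\}\geq0$ for all $k\geq2$. Then:

(i) $(x^k)$ is bounded and $\sum_{k\geq2}\xi_k<+\infty$;

(ii) if $\sum_k\|d^k\|^q<+\infty$ for some $q\geq2$, the run is convergent and $q$-summable.
\end{proposition}

\begin{proof}
(i) Let $z\in\zer T$ and $\varphi_k=\|x^k-z\|^2$. From $v^k\in T^{[\varepsilon_k]}(y^k)$ we have $\langle h^k,y^k-z\rangle\leq c_k\varepsilon_k$. Since $x^{k+1}=w^k+\tau h^k$ and $w^k=y^k-h^k-r^k$, it follows that
$$\varphi_{k+1}\leq\|w^k-z\|^2-\tau(2-\tau)\|h^k\|^2-2\tau\langle h^k,r^k\rangle+2\tau c_k\varepsilon_k.$$
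Here $\|w^k-z\|^2=\varphi_k+\alpha_k(\varphi_k-\varphi_{k-1}+\|d^k\|^2)+\|a^k\|^2$. Moreover, $\rho\geq\tau$ and \eqref{crit} give $2\tau c_k\varepsilon_k\leq-\rho s_k-\rho\theta\alpha_ks_{k-1}$. With
$$E_k=\varphi_k-\varphi_{k-1}+(1+m\alpha)\|d^k\|^2-\rho\theta s_{k-1}$$
we thus obtain
\begin{equation}\label{step}
\varphi_{k+1}-\varphi_k+P_k\leq\alpha_kE_k\leq\alpha[E_k]_+.
\end{equation}
Consider the nonnegative energy
$$\mu_k=(1-\alpha)\varphi_k+\alpha[E_k]_+.$$
The left-hand side of \eqref{step} equals $(1-\alpha)(\varphi_{k+1}-\varphi_k)+\alpha E_{k+1}+R_k$. So $\mu_{k+1}+R_k\leq\mu_k$ if $E_{k+1}\geq0$. If $E_{k+1}<0$, multiplying \eqref{step} by $1-\alpha$ yields $\mu_{k+1}+(1-\alpha)P_k\leq\mu_k$. In both cases
$$\mu_{k+1}+(1-\alpha)\xi_k\leq\mu_k\quad\forall k\geq2.$$
This proves (i) and shows that $(\mu_k)$ converges.

(ii) By \eqref{crit} and \eqref{sk}, for $k\geq2$,
$$2c_k\varepsilon_k+\kappa\Big\|r^k-\frac{\sigma^2}{\kappa}b^k\Big\|^2\leq\frac{\sigma^2}{\kappa}\big(\|b^k\|^2+\theta\alpha\|b^{k-1}\|^2\big).$$
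The vectors $a^k,h^k,b^k$ are combinations of $d^k,d^{k+1}$ with bounded coefficients, $y^k-x^k=a^k+h^k+r^k$, and $c_k\geq\underline c$. Hence
$$\|x^k-y^k\|^2+\|v^k\|^2+\varepsilon_k+|s_k|\leq C\big(\|d^{k-1}\|^2+\|d^k\|^2+\|d^{k+1}\|^2\big).$$
So the run is $q$-summable and $s_k\to0$. As $(x^k)$ is bounded and $d^k\to0$, we also have $\varphi_k-\varphi_{k-1}\to0$. Thus $E_k\to0$, and the convergence of $(\mu_k)$ implies that of $(\varphi_k)$, for every $z\in\zer T$. By Proposition \ref{known}(i), every weak sequential cluster point of $(x^k)$ is a zero of $T$. Proposition \ref{known}(ii) completes the proof.
\end{proof}

Our counterexamples are geometric sequences in the plane. For $\zeta,r\in\C$ let
\begin{align*}
b(\zeta)&=1+\frac{\tau\alpha(1-\eta)}{\zeta-\alpha},& s(\zeta,r)&=|r|^2-\sigma^2|r+b(\zeta)|^2,\\
g(\zeta)&=1-\tau+\frac{\tau\zeta^2}{(\zeta-\alpha)(\zeta-1)},& D(\zeta)&=2-\tau-\frac{\tau\alpha(1+\alpha)}{|\zeta-\alpha|^2}.
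\end{align*}
For $\zeta=e^{i\omega}\neq1$ one has $\frac{2\zeta}{\zeta-1}=1-i\cot\frac\omega2$ and $\frac{\zeta}{\zeta-\alpha}=\frac{1-\alpha\zeta}{|\zeta-\alpha|^2}$. The product of these numbers has real part $\frac{1-\alpha-2\alpha\cos\omega}{|\zeta-\alpha|^2}=1-\frac{\alpha(1+\alpha)}{|\zeta-\alpha|^2}$. Consequently,
\begin{equation}\label{circle}
2\re g(\zeta)=D(\zeta)\quad\mbox{if }|\zeta|=1,\ \zeta\neq1.
\end{equation}

\begin{lemma}\label{plane}
(i) Let $\zeta\notin\{0,\alpha,1\}$, $g(\zeta)+r\neq0$, $s(\zeta,r)\leq0$ and
\begin{equation}\label{feas}
2\re(g(\zeta)+r)+(1+\theta\alpha|\zeta|^{-2})s(\zeta,r)\leq0.
\end{equation}
Then $c_k=1$, $\alpha_k=\alpha$, $s_0=s(\zeta,r)$ and
$$x^k=\frac{\tau\zeta^{k+1}}{(\zeta-\alpha)(\zeta-1)},\quad y^k=(g(\zeta)+r)\zeta^k,\quad v^k=-\zeta^k,\quad\varepsilon_k=[-\langle y^k,v^k\rangle]_+$$
form a run for a linear monotone operator on $\C$ of norm $1/|g(\zeta)+r|$.

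(ii) Let $|\zeta|=1$, $s(\zeta,r)\leq0$ and
\begin{equation}\label{unst}
D(\zeta)+2\re r+(1+\theta\alpha)s(\zeta,r)<0.
\end{equation}
Then there is a run in the plane, with $T$ linear, $c_k=1$ and constant $\alpha_k<\alpha$, such that $\|x^k\|\to+\infty$.
\end{lemma}

\begin{proof}
(i) We have $d^k=\tau\zeta^k/(\zeta-\alpha)$, so $d^{k+1}-\alpha d^k=-\tau v^k$, which is step (ii) of the algorithm. Further, $w^k=(g(\zeta)-1)\zeta^k$, $r^k=r\zeta^k$ and $b^k=b(\zeta)\zeta^k$. Thus $s_k=s(\zeta,r)|\zeta|^{2k}$ and $\varepsilon_k=[\re(g(\zeta)+r)]_+|\zeta|^{2k}$, and the hypotheses give \eqref{crit}.

Write $-1/(g(\zeta)+r)=\nu_1+i\nu_2$, so that $v^k=(\nu_1+i\nu_2)y^k$. The operator $Tx=(|\nu_1|+i\nu_2)x$ is maximally monotone and vanishes at $0$. If $\nu_1\geq0$, then $v^k=Ty^k$. If $\nu_1<0$, then for all $x\in\C$
$$\langle y^k-x,v^k-Tx\rangle=\nu_1(|y^k|^2-|x|^2)\geq\nu_1|y^k|^2=-\varepsilon_k.$$
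In both cases $v^k\in T^{[\varepsilon_k]}(y^k)$.

(ii) The function $s(\zeta,\cdot)$ is strictly convex and $s(\zeta,0)\leq0$. If $r\neq0$, we may therefore shrink $r$ slightly so that $s(\zeta,r)<0$ and \eqref{unst} still holds. If $r=0$, then $s(\zeta,r)\leq0$ whatever $\alpha$ and $\zeta$ are. So both inequalities persist under small changes of $\alpha$ and $\zeta$. Decrease $\alpha$ slightly, and move $\zeta$ slightly along the unit circle so that $\zeta\neq1$ and $g(\zeta)+r\neq0$. This is possible because $g$ is a nonconstant rational function. By \eqref{circle}, inequality \eqref{feas} is now strict. Hence (i) applies at a nearby point with $|\zeta|>1$.
\end{proof}

We can now state the exact form of \cite[Theorem 6]{bc}, for any weight of the memory term.

\begin{theorem}\label{th1}
In Algorithm \ref{alg} let $\tau=1$ and $\eta=0$. Set $\delta=1-\sigma^2-\alpha\Lambda$, where
$$\Lambda=\begin{cases}3+4\sigma+\sigma^2,&\mbox{if }(\theta-1)\sigma\leq2,\\[.5ex]
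3+\dfrac{4}{\theta-1}+\theta\sigma^2,&\mbox{otherwise.}\end{cases}$$

(i) If $\delta>0$, every run is convergent and $2$-summable.

(ii) If $\delta=0$, every run is convergent and $4$-summable. Moreover, there is a run with $\alpha_k=\alpha$ and $c_k=1$ such that $\sum_k\|x^{k+1}-x^k\|^q=+\infty$ for all $q\in(0,4)$.

(iii) If $\delta<0$, there is a run in the plane, with $T$ linear, $c_k=1$ and constant $\alpha_k$, such that $\|x^k\|\to+\infty$.

\noindent For $\theta=4$, the condition $\delta\geq0$ is \eqref{exact}.
\end{theorem}

\begin{proof}
Put $t=\sigma$ if $(\theta-1)\sigma\leq2$, and $t=2/(\theta-1)$ otherwise. Then $0\leq t\leq\sigma$ and
\begin{equation}\label{Lam}
\Lambda=3+4t+t^2+\theta(\sigma^2-t^2).
\end{equation}
Let
$$m=\frac{1}{\alpha(1+t)},\qquad K=\alpha(1+m\alpha)=\frac{\alpha(2+t)}{1+t},\qquad u^k=y^k-x^k,$$
$$N_k=m\alpha_k(\alpha-\alpha_k)\|d^k\|^2+m\|a^k-u^k/m\|^2\geq0.$$
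We have $h^k+r^k=u^k-a^k$, $d^{k+1}=u^k-r^k$ and $s_k=\|r^k\|^2-\sigma^2\|u^k\|^2$. With $\lambda=\rho(1+\theta\alpha)$, the quantities in Proposition \ref{energy} become
\begin{align*}
P_k&=N_k+(1-1/m-\rho\sigma^2)\|u^k\|^2+(\rho-1)\|r^k\|^2,\\
R_k&=N_k+(1-1/m-\lambda\sigma^2)\|u^k\|^2+(\lambda-1)\|r^k\|^2-K\|u^k-r^k\|^2.
\end{align*}
Suppose that $\sigma>0$. Then $t>0$ and $\theta\leq1+2/t$, with equality if $t<\sigma$. So \eqref{Lam} gives $\Lambda=3+2t+(1+2/t)\sigma^2$. Choose $\rho$ such that $\lambda=1+\alpha(1+2/t)$. Then
$$1\leq\rho\leq\lambda,\qquad\lambda-1=K(1+1/t),\qquad1-1/m-\lambda\sigma^2=\delta+K(1+t),$$
and we obtain
\begin{align}
P_k&\geq N_k+(\delta+K)\|u^k\|^2,\label{P}\\
R_k&=N_k+\delta\|u^k\|^2+\frac Kt\|r^k+tu^k\|^2.\label{R}
\end{align}
If $\sigma=0$, then $t=0$, $\delta=1-3\alpha$, and \eqref{crit} forces $r^k=0$ for $k\geq2$. Taking $\rho=1$, we get \eqref{P} and \eqref{R} for $k\geq2$, with the last term of \eqref{R} omitted. Thus Proposition \ref{energy} applies whenever $\delta\geq0$.

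For the counterexamples we take $r(\zeta)=-\frac{t}{1+t}b(\zeta)$, for which
$$s(\zeta,r(\zeta))=\frac{t^2-\sigma^2}{(1+t)^2}|b(\zeta)|^2\leq0.$$
Since $b(1)=1/(1-\alpha)$ and $D(1)=(1-3\alpha)/(1-\alpha)^2$, formula \eqref{Lam} yields
\begin{equation}\label{at1}
D(1)+2r(1)+(1+\theta\alpha)s(1,r(1))=\frac{\delta}{(1+t)^2(1-\alpha)^2}.
\end{equation}

(i) As $\xi_k\geq\delta\|u^k\|^2$, we have $\sum_k\|u^k\|^2<+\infty$. By \eqref{crit}, $\|r^k\|^2\leq\sigma^2\|u^k\|^2+\theta\alpha\sigma^2\|u^{k-1}\|^2$ for $k\geq2$. Hence $\sum_k\|d^k\|^2<+\infty$, and Proposition \ref{energy}(ii) applies with $q=2$.

(ii) For $k\geq2$ consider
$$e^k=d^{k+1}-\frac{\alpha_k}{\alpha}d^k=u^k-r^k-\frac{a^k}{\alpha}=-(r^k+tu^k)-\frac1\alpha\Big(a^k-\frac{u^k}{m}\Big).$$
By \eqref{R}, $\|e^k\|^2\leq CR_k$. By \eqref{P}, each of the quantities $\|u^k\|^2$, $\|a^k\|^2$ and
$$\alpha\alpha_k\|d^k\|^2=\alpha_k(\alpha-\alpha_k)\|d^k\|^2+\|a^k\|^2$$
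is at most $CP_k$. Since $b^{k-1}=d^k$, relations \eqref{crit} and \eqref{sk} then give
$$\|r^k\|^2\leq\sigma^2\|u^k\|^2+\frac{\theta\sigma^2}{\kappa}\alpha_k\|d^k\|^2\leq CP_k.$$
So $\|e^k\|^2\leq CP_k$ as well, whence $\|e^k\|^2\leq C\xi_k$. Proposition \ref{energy}(i) and Lemma \ref{quartic} show that $\sum_k\|d^k\|^4<+\infty$, and Proposition \ref{energy}(ii) applies with $q=4$.

To see that this exponent is optimal, let $\Phi(\zeta)$ be the left-hand side of \eqref{feas} with $r=r(\zeta)$. The function $g(\zeta)-\frac{\zeta+1}{2(1-\alpha)(\zeta-1)}$ has a removable singularity at $1$. Hence
$$\Phi(\zeta)=\frac{|\zeta|^2-1}{(1-\alpha)|\zeta-1|^2}+\Phi_0(\zeta),$$
where $\Phi_0$ is smooth near $1$ and $\Phi_0(\bar\zeta)=\Phi_0(\zeta)$. Letting $\zeta\to1$ along the unit circle, we get $\Phi_0(1)=0$ from \eqref{circle} and \eqref{at1}. So there is $M>0$ such that $\Phi_0(\zeta)\leq M(\omega^2+1-|\zeta|)$ for $\zeta=|\zeta|e^{i\omega}$ near $1$ with $|\zeta|\leq1$. For $\omega_j=2^{-j}$ and $\zeta_j=(1-M\omega_j^4)e^{i\omega_j}$ this gives
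$$\Phi(\zeta_j)\leq\Big(M-\frac{2M}{1-\alpha}\Big)\omega_j^2+o(\omega_j^2).$$
Also $|g(\zeta_j)+r(\zeta_j)|\to+\infty$. For all large $j$, Lemma \ref{plane}(i) therefore provides a run with ratio $\zeta_j$ and a linear operator $T_j$ of norm at most $1$. Rescale its vectors so that $|x^0|=1/j$, and multiply $s_0$ and $\varepsilon_k$ by the square of the same factor. Then $x^k,y^k,v^k$ are $O(1/j)$ and $s_0,\varepsilon_k$ are $O(1/j^2)$, uniformly in $k$.

Both \eqref{crit} and the inequality defining the enlargement can be summed over $j$. Thus the direct sum of these runs is a run for the bounded linear monotone operator $\bigoplus_jT_j$ on the Hilbert sum of the planes. For $k\leq2^{4j}$ it satisfies
$$\|x^{k+1}-x^k\|\geq|\zeta_j-1||\zeta_j|^k/j\geq2^{-j}/(Cj),$$
with $C$ independent of $j$. Hence $\sum_k\|x^{k+1}-x^k\|^q\geq2^{(4-q)j}(Cj)^{-q}$ for all large $j$, and the series diverges when $q<4$.

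(iii) By \eqref{at1}, Lemma \ref{plane}(ii) applies with $\zeta=1$ and $r=r(1)$.
\end{proof}

\subsection{The choice of the reference point}

We now drop the memory term and let $\eta$ and $\tau$ be arbitrary. For $\ell\in(0,1]$ and $|\zeta|=1$ define
$$F(\ell,\zeta)=D(\zeta)-\ell-\frac{\sigma^2}{\kappa\ell}|b(\zeta)-\ell|^2.$$

\begin{theorem}\label{th2}
In Algorithm \ref{alg} let $\theta=0$ and $\sigma\in(0,1)$, and consider the condition
\begin{equation}\label{cond}
F(\ell,1)\geq0\ \mbox{ and }\ F(\ell,-1)\geq0\quad\mbox{for some }\ell\in(0,1].
\end{equation}

(i) If \eqref{cond} holds, every run with $\sup_k\alpha_k<\alpha$ is convergent and $2$-summable.

(ii) If \eqref{cond} fails, there is a run in the plane, with $T$ linear, $c_k=1$ and constant $\alpha_k<\alpha$, such that $\|x^k\|\to+\infty$.
\end{theorem}

\begin{proof}
Completing the square in $r$, we have for all vectors $h,r,b$
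\begin{equation}\label{square}
2\langle h,r\rangle+\frac{\|r\|^2-\sigma^2\|r+b\|^2}{\ell}=\frac\kappa\ell\Big\|r+\frac{\ell h-\sigma^2b}{\kappa}\Big\|^2-\ell\|h\|^2-\frac{\sigma^2}{\kappa\ell}\|b-\ell h\|^2.
\end{equation}

(i) Take $\ell$ as in \eqref{cond}. For $a,d\in\Hi$ put $h=(d-a)/\tau$ and
$$Q(a,d)=\tau(2-\tau-\ell)\|h\|^2-\frac{\tau\sigma^2}{\kappa\ell}\|(1-\ell)h+(1-\eta)a\|^2-\|a\|^2-\alpha\|d\|^2.$$
Expand $Q(\alpha e,d)=q_0\|e\|^2+2q_1\langle e,d\rangle+q_2\|d\|^2$. For $e=\pm d$ and $a=\alpha e$ we have $h=(1\mp\alpha)d/\tau$ and $h+(1-\eta)a=b(\pm1)h$. Therefore
$$q_0\pm2q_1+q_2=\frac{(1\mp\alpha)^2}{\tau}F(\ell,\pm1)\geq0,$$
that is, $q_0+q_2\geq2|q_1|$. With $m=(|q_1|-q_0)/\alpha^2$ it follows that
$$Q(\alpha e,d)+m\alpha^2(\|e\|^2-\|d\|^2)\geq|q_1|\|e\|^2+2q_1\langle e,d\rangle+|q_1|\|d\|^2\geq0.$$
In other words,
\begin{equation}\label{Q}
Q(a,d)+m\|a\|^2\geq m\alpha^2\|d\|^2\quad\forall a,d\in\Hi.
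\end{equation}
Since $Q(d,d)<0$ for $d\neq0$, the choice $a=d$ shows that $m>0$.

Given the run, take $\alpha'\in(0,\alpha)$ with $\alpha_k\leq\alpha'$ for all $k$. We use Proposition \ref{energy} with $\alpha'$ in place of $\alpha$, with the above $m$ and with $\rho=\tau/\ell\geq\tau$. From $\alpha'\alpha_k\|d^k\|^2\geq\|a^k\|^2$, \eqref{square} and \eqref{Q} we get
$$P_k\geq m\|a^k\|^2+Q(a^k,d^{k+1})+\alpha\|d^{k+1}\|^2\geq\alpha(1+m\alpha)\|d^{k+1}\|^2.$$
Hence $\xi_k=R_k=P_k-\alpha'(1+m\alpha')\|d^{k+1}\|^2\geq(\alpha-\alpha')\|d^{k+1}\|^2$. The two parts of Proposition \ref{energy} now give the claim.

(ii) On the unit circle, $|\zeta-\alpha|^2F(\ell,\zeta)=f(\re\zeta,\ell)$, where $f$ is affine in its first variable. Indeed, $\zeta-\alpha$ and $(\zeta-\alpha)(b(\zeta)-\ell)$ are affine in $\zeta$ with real coefficients. The function $f$ is concave in $\ell$, because
\begin{equation}\label{conc}
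F(\ell,\zeta)=D(\zeta)+\frac1\kappa\Big(2\sigma^2\re b(\zeta)-\ell-\frac{\sigma^2|b(\zeta)|^2}{\ell}\Big).
\end{equation}
As \eqref{cond} fails, the continuous function $\ell\mapsto\min\{f(1,\ell),f(-1,\ell)\}$ is negative on $(0,1]$. It tends to $-\infty$ as $\ell\to0$, since $(1-\alpha)b(1)+(1+\alpha)b(-1)=2$ prevents $b(1)$ and $b(-1)$ from both vanishing. Its supremum is thus negative. By Proposition \ref{known}(iii), there is $\zeta$ with $|\zeta|=1$ and $\sup_{\ell\in(0,1]}F(\ell,\zeta)<0$.

If $b(\zeta)=0$, then \eqref{conc} gives $D(\zeta)<0$, and Lemma \ref{plane}(ii) applies with $r=0$. Otherwise let $\ell=\min\{1,\sigma|b(\zeta)|\}$ and $r=(\sigma^2b(\zeta)-\ell)/\kappa$. As in \eqref{sk}, $s(\zeta,r)=(\ell^2-\sigma^2|b(\zeta)|^2)/\kappa\leq0$, and this number is zero unless $\ell=1$. So $s(\zeta,r)=s(\zeta,r)/\ell$, and \eqref{square} with $h=1$ yields
$$D(\zeta)+2\re r+s(\zeta,r)=F(\ell,\zeta)<0.$$
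Again Lemma \ref{plane}(ii) applies.
\end{proof}

\begin{remark}
For $\eta=1$ we have $b\equiv1$ and $D(-1)>D(1)=2-\tau\psi(\alpha)$. By \eqref{conc}, the best choice of $\ell$ is $\sigma$, and \eqref{cond} becomes $\tau\psi(\alpha)\leq2/(1+\sigma)$. So Theorem \ref{th2} contains the convergence statement of \cite[Theorem 2.5]{am}, without monotonicity of $(\alpha_k)$. It also shows that a larger bound than that in \eqref{am} requires a change in the algorithm.
\end{remark}

Such a bound is obtained by taking $\eta>1$. For $\sigma\in(0,1)$ let
$$\chi=\frac{2+\sigma^2+\sigma^4}{(1+\sigma^2)^2}=\frac{2}{1+\sigma}+\frac{\sigma(1-\sigma)^2(2+\sigma+\sigma^2)}{(1+\sigma)(1+\sigma^2)^2}>\frac{2}{1+\sigma}.$$
As $\psi$ increases from $1$ to $+\infty$ on $[0,1)$, the equation $\tau\psi(\bar\alpha)=\chi$ has a unique solution $\bar\alpha\in(0,1)$.

\begin{theorem}\label{th3}
In Algorithm \ref{alg} let $\sigma\in(0,1)$.

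(i) Take $\theta=0$ and
$$\eta=1+\frac{(1-\bar\alpha)(1-\sigma^2)^2}{\tau\bar\alpha(1+\sigma^2)(1+3\sigma^2)}.$$
If $\tau\psi(\alpha)<\chi$, then every run is convergent and $2$-summable. For $\tau=1$ one has $\eta=\frac{3+\sigma^2}{1+3\sigma^2}$, and the condition reads
\begin{equation}\label{best}
\alpha(3+\sigma^2)+\sigma^2<1.
\end{equation}

(ii) Suppose that $\tau=1$ and \eqref{best} fails. Then there is a nonconvergent run in the plane which satisfies \eqref{crit} for every $\theta\geq0$ and every choice of the points $p^k$ on the lines through $x^{k-1}$ and $x^k$.
\end{theorem}

\begin{proof}
The number $\alpha_*=\kappa/(3+\sigma^2)$ satisfies $\psi(\alpha_*)=\chi$. Hence $\bar\alpha\geq\alpha_*$, with equality for $\tau=1$. This gives the formulas stated for $\tau=1$.

(i) The hypothesis means that $\alpha<\bar\alpha$. By Theorem \ref{th2}(i), it suffices to verify \eqref{cond} with $\bar\alpha$ in place of $\alpha$ in $b$, $D$ and $F$. We choose
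$$\ell=\frac{\sigma^2(3+\sigma^2)}{1+3\sigma^2},\qquad\mbox{so that}\qquad1-\ell=\frac{\kappa(1+\sigma^2)}{1+3\sigma^2}>0.$$
At $\zeta=1$ we have
$$D(1)-\ell=2-\chi-\ell=\frac{\sigma^2\kappa\ell}{(1+\sigma^2)^2},\qquad b(1)-\ell=1-\ell-\frac{\kappa^2}{(1+\sigma^2)(1+3\sigma^2)}=\frac{\kappa\ell}{1+\sigma^2}.$$
Thus $F(\ell,1)=0$. At $\zeta=-1$, the inequality $\frac{1-\bar\alpha}{1+\bar\alpha}\leq\frac{1-\alpha_*}{1+\alpha_*}=\frac{1+\sigma^2}{2}$ gives
$$0<b(-1)-\ell=1-\ell+\frac{1-\bar\alpha}{1+\bar\alpha}\cdot\frac{\kappa^2}{(1+\sigma^2)(1+3\sigma^2)}\leq\frac{\kappa\ell}{2\sigma^2}.$$
Substituting $\tau=\chi/\psi(\bar\alpha)$, we also find
$$D(-1)=2-\tau\frac{1+2\bar\alpha}{1+\bar\alpha}=2-\chi+\frac{4\chi}{\bar\alpha^{-2}+1+2\bar\alpha}.$$
The last expression increases with $\bar\alpha\in(0,1)$. For $\bar\alpha=\alpha_*$, that is, for $\tau=1$, it equals $1/(1+\alpha_*)=(3+\sigma^2)/4$. Hence
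$$D(-1)-\ell\geq\frac{3+\sigma^2}{4}-\ell=\frac{\kappa\ell}{4\sigma^2}\geq\frac{\sigma^2}{\kappa\ell}(b(-1)-\ell)^2,$$
which is $F(\ell,-1)\geq0$.

(ii) Now $\alpha\geq\alpha_*$. Take $\alpha_k=\alpha_*$, $c_k=1$, $\varepsilon_k=0$, $s_0=0$ and
$$\zeta=\frac{1-\sigma^2+2i\sigma}{1+\sigma^2},\quad\beta=\frac{1+\sigma^2}{1+3\sigma^2},\quad x^k=\zeta^k,\quad y^k=x^k+\beta d^{k+1},\quad v^k=\alpha_*d^k-d^{k+1}.$$
Step (ii) of the algorithm holds. Since $|\zeta|=1$ and $\zeta\neq\pm1$, the sequence $(x^k)$ does not converge and $y^k\neq0$. From $\langle x^k,d^k\rangle=-\langle x^k,d^{k+1}\rangle=|\zeta-1|^2/2$ we obtain
$$\langle y^k,v^k\rangle=|\zeta-1|^2\Big(\frac{1+\alpha_*}{2}-\beta(1-\alpha_*\re\zeta)\Big)=0,$$
as both terms in the bracket equal $2/(3+\sigma^2)$. So $v^k/y^k$ is a purely imaginary constant. Multiplication by this constant is a maximally monotone operator $T$ with $v^k=Ty^k$ and $T0=0$.

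Finally, $|r^k|=|y^k-x^{k+1}|=\frac{2\sigma^2}{1+3\sigma^2}|\zeta-1|$. The distance from $y^k$ to the line through $x^{k-1}$ and $x^k$ is $\beta|\zeta-1|\im\zeta=\frac{2\sigma}{1+3\sigma^2}|\zeta-1|$. Hence $s_k\leq0$ for every $p^k$ on that line, and \eqref{crit} holds for every $\theta\geq0$.
\end{proof}

\begin{remark}
Consider the splitting scheme \eqref{fbf} with $\tau=1$, $\alpha<1/3$ and $\underline c\leq c_k\leq\sigma/L$. The bound \eqref{am} for $\eta=1$ and the bound \eqref{best} for $\eta=\frac{3+\sigma^2}{1+3\sigma^2}$ read, respectively,
$$\sigma<\frac{1-3\alpha}{1-\alpha+2\alpha^2}\qquad\mbox{and}\qquad\sigma<\sqrt{\frac{1-3\alpha}{1+\alpha}}.$$
Both versions use one resolvent and two evaluations of $A$ per iteration. For $\alpha=0.3$ the bound on the step size grows from about $0.114/L$ to about $0.277/L$, and the ratio of the two bounds tends to $+\infty$ as $\alpha\uparrow1/3$. Our necessity statements concern Algorithm \ref{alg} with all the errors it admits. A particular instance such as \eqref{fbf} may converge in a larger range.
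\end{remark}

\begin{thebibliography}{99}
\bibitem{aa} F. Alvarez, H. Attouch, \emph{An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping}, Set-Valued Anal. 9, 3--11, 2001.
\bibitem{am} M.M. Alves, R.T. Marcavillaca, \emph{On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects}, Set-Valued Var. Anal. 28, 301--325, 2020 (numbering as in arXiv:1812.02138).
\bibitem{ac} H. Attouch, A. Cabot, \emph{Convergence of a relaxed inertial proximal algorithm for maximally monotone operators}, Math. Program. 184, 243--287, 2020.
\bibitem{book} H.H. Bauschke, P.L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{bc} R.I. Bo\c{t}, E.R. Csetnek, \emph{A hybrid proximal-extragradient algorithm with inertial effects}, Numer. Funct. Anal. Optim. 36, 951--963, 2015 (numbering as in arXiv:1407.0214).
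\bibitem{bsv} R.I. Bo\c{t}, M. Sedlmayer, P.T. Vuong, \emph{A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs}, J. Mach. Learn. Res. 24, 2023; arXiv:2003.07886.
\bibitem{bis} R.S. Burachik, A.N. Iusem, B.F. Svaiter, \emph{Enlargement of monotone operators with applications to variational inequalities}, Set-Valued Anal. 5, 159--180, 1997.
\bibitem{dahl} G. Dahlquist, \emph{G-stability is equivalent to A-stability}, BIT 18, 384--401, 1978.
\bibitem{lrp} L. Lessard, B. Recht, A. Packard, \emph{Analysis and design of optimization algorithms via integral quadratic constraints}, SIAM J. Optim. 26, 57--95, 2016.
\bibitem{lfp} J. Liang, J. Fadili, G. Peyr\'e, \emph{Activity identification and local linear convergence of forward-backward-type methods}, SIAM J. Optim. 27, 408--437, 2017.
\bibitem{mrv} J.J. Maul\'en, F. Rold\'an, C. Vega, \emph{Relaxed and inertial nonlinear forward-backward algorithm}, arXiv:2507.18856, 2025.
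\bibitem{rock} R.T. Rockafellar, \emph{Monotone operators and the proximal point algorithm}, SIAM J. Control Optim. 14, 877--898, 1976.
\bibitem{sion} M. Sion, \emph{On general minimax theorems}, Pacific J. Math. 8, 171--176, 1958.
\bibitem{ss} M.V. Solodov, B.F. Svaiter, \emph{A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator}, Set-Valued Anal. 7, 323--345, 1999.
\bibitem{tseng} P. Tseng, \emph{A modified forward-backward splitting method for maximal monotone mappings}, SIAM J. Control Optim. 38, 431--446, 2000.
\end{thebibliography}

\end{document}
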